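# Generative Modeling Along Straight Paths: A Lower Bound for Flow Matching Under Every Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow matching fits a velocity field to straight segments between noise and data, and the user may pair the endpoints by any coupling. We show that this freedom cannot make the method computationally universal. Our target is sampled by one call to a random black-box generator. Velocity fields may call the generator subexponentially often, and their parameters may come from unlimited training. For every coupling with the standard Gaussian source, each such field has loss at least $(\pi/2-o(1))d$, while the Bayes loss is $o(d)$. The bound is attained by a linear field whose flow outputs pure noise. The failure extends to generation: for every coupling, a stable field that nearly minimizes the loss among efficient fields misses the target by order $\sqrt d$ in Wasserstein distance. The obstruction comes from the path. If two halves of the coordinates may follow different schedules, a one-query field with polynomial stability constant has zero loss and generates exactly a target to which both lower bounds apply. The results are unconditional in the query model.

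## 1 Introduction

Flow matching trains an ordinary differential equation by regression on the segments $X_t=(1-t)X_0+tX_1$ (Lipman et al., 2023; Liu et al., 2023). The joint law of the endpoints is a design choice. Independent pairing, optimal transport, minibatch matching and reflow are different ways of making it.

Gaur et al. (2026) analyze this method for an arbitrary coupling. Under their optimization assumptions, $N$ stored samples and $T$ stochastic-gradient updates give

$$
\mathbb E\,W_2^2(\widehat\pi_1,\pi_1)\le K_{\rm flow}^2\Big(\epsilon_{\rm approx}+\widetilde O(N^{-1/2})+O(T^{-1})\Big). \tag{1}
$$

Data and training remove the last two terms. Whether (1) gives an efficient method depends on the approximation error $\epsilon_{\rm approx}$, the stability constant $K_{\rm flow}$, and the size of the model. Their theorem takes these as inputs. They also observe that the coupling changes the regression problem and can change its difficulty.

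For the independent coupling, there is strong evidence that an easily sampled distribution can have an intractable velocity (Montanari and Vu, 2025). A better coupling is the natural remedy. For example, one can pair each noise vector with the output of the sampler on that vector. This leads to the question we study:

> *If a distribution is easy to sample, is there always a coupling under which straight-path flow matching can learn to generate it?*

We prove that the answer is no when the sampler is used as a black box. The coupling may depend on the whole generator and need not be computable.

Our contributions are the following.

- **A sharp loss barrier for all couplings.** No efficient field improves, to leading order, on a fixed linear field that ignores the data. This holds for all $N$ and $T$ (Theorem 4.1).
- **Failure of generation for all couplings.** Every stable, efficient field that samples correctly can be modified efficiently to have smaller loss. Stable near-minimizers therefore sample incorrectly (Theorem 4.2).
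- **Universality of a curved path.** A block-diagonal schedule handles every bounded generator with seed length at most $d/2$. It has zero loss, one query per evaluation and polynomial $K_{\rm flow}$ (Theorem 4.3).

### 1.1 Related Work

The closest work is Montanari and Vu (2025). Assuming an information–computation gap in denoising, they show that near-optimal polynomial-time diffusion drifts can sample incorrectly. They also show that all sufficiently Lipschitz ones do, under a condition on pure-noise inputs. Ghio et al. (2024) identified related bottlenecks by methods of statistical physics. Both works take the noise independent of the data. We allow arbitrary dependence and use no conjecture. In exchange, our bounds are in a query model, whereas Montanari and Vu treat an explicit distribution.

Benton et al. (2024) bound sampling error by velocity error, and Sahoo et al. (2026) improve the statistical term in (1) for exact empirical minimizers. Other lower bounds concern one particular transport. Divol et al. (2022) prove hardness of estimating optimal transport maps, and Balakrishnan (2026) separates optimal from suboptimal maps statistically. Dogariu and Bruna (2026) give shear measures whose scores are hard for shallow networks. We know of no earlier computational lower bound for an easily sampled target that covers all couplings.

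Several ingredients come from elsewhere. Small-set expansion under noise is used in lower bounds for hashing and for common randomness (Motwani et al., 2007; Bogdanov and Mossel, 2011). Our model is the random oracle with auxiliary input (Unruh, 2007). Turning a distinguisher into a decrease in squared loss is a boosting argument (Trevisan et al., 2009). The positive construction uses additive coupling layers (Dinh et al., 2015) and stores information in low-order digits, as Koehler et al. (2021) do.

## 2 Preliminaries and Problem Formulation

The dimension $d$ is even, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants.

**Source, coupling and loss.** The source is the standard Gaussian $\gamma$ on $\mathbb R^d$. For a coupling $\Gamma$ of $\gamma$ and a target $\pi_1$, draw $(X_0,X_1)\sim\Gamma$ and set

$$
X_t=(1-t)X_0+tX_1,\qquad V=X_1-X_0,\qquad L_\Gamma(u)=\int_0^1\mathbb E|u(X_t,t)-V|^2\,dt .
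$$

Let $L_\Gamma^\star$ be the infimum over all measurable fields. The term $\epsilon_{\rm approx}$ in (1) bounds the least value of $L_\Gamma(u)-L_\Gamma^\star$ over the model class.

**Flows and stability.** We write $\widehat\pi^u$ for the law at time $1$ of the solution of $\dot Y_t=u(Y_t,t)$ with $Y_0\sim\gamma$. Define

$$
\Lambda(u)=\int_0^1\operatorname{Lip}u(\cdot,t)\,dt,\qquad K_{\rm flow}(u)=e^{\Lambda(u)} .
$$

**The data-free field.** Put $v_t=(1-t)^2+t^2\in[1/2,1]$ and $u^{\rm lin}(x,t)=(2t-1)x/v_t$. The flow of this field is $x\mapsto\sqrt{v_t}\,x$, so it outputs its input noise. Direct calculation gives

$$
V-u^{\rm lin}(X_t,t)=\frac{(1-t)X_1-tX_0}{v_t},\qquad \int_0^1\frac{dt}{v_t}=\frac\pi2 . \tag{2}
$$

**Problem statement.** A *generator* is a map $G:\{\pm1\}^r\to\mathbb R^d$. We view it as a table with $M=2^r$ rows. Let $\pi_G$ be the law of $G(S)$ for a uniform seed $S$, so that one query samples $\pi_G$. We ask whether some coupling allows a field with few queries to fit and generate this law.

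## 3 Our Approach

### 3.1 Assumptions

**Assumption 3.1 (Random generator).** The rows $G(s)$ are independent with law $\gamma$. The seed length satisfies $C_0\le r\le d/1000$ for a large absolute constant $C_0$.

For large $r$, this is the usual idealization of a sampler built from a hash function. For small $r$, it describes a stored random dataset.

**Assumption 3.2 (Query-bounded velocity class).** A measurable algorithm is fixed before $G$ is drawn. Given $\theta\in\{0,1\}^P$ and $(x,t)$, it adaptively queries at most $Q\ge1$ rows of any table and returns $u_\theta(x,t)$. We require

$$
P\le 2^{r/2},\qquad q:=\log_2(Qr^2)\le r/8 .
$$

Computation between queries is free. Our bounds hold for all $\theta$ at once, so training may inspect the whole table and use any number of samples and updates. The class covers every architecture described by $P$ bits whose forward pass calls $G$ at most $Q$ times.

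### 3.2 Regular Fields and Refinements

For $\Lambda\ge1$, call $u$ *$\Lambda$-regular* if, for all $x,t,t'$,

$$
\operatorname{Lip}u(\cdot,t)\le\Lambda,\qquad |u(0,t)|\le\Lambda\sqrt d,\qquad |u(x,t)-u(x,t')|\le e^\Lambda(\sqrt d+|x|)\,|t-t'| .
$$

A *refinement of $u_\theta$ of cost $n$* is a randomized field computed from at most $n$ evaluations of $u_\theta$. It may use the rows that those evaluations read, together with $\operatorname{poly}(n,Q,d)$ arithmetic operations and Gaussian draws. Its loss is averaged over the draws, so some fixed choice of draws does at least as well. A refinement need not be regular. The refinements we build store only one additional number, a time in $[0,1]$.

### 3.3 Seed Couplings and Rare Events

A *seed coupling* is a joint law of $(X_0,S)$ with $X_0\sim\gamma$ and $S$ uniform. Suppose $W_2(\pi_1,\pi_G)\le\delta\sqrt d$. By gluing, every coupling $\Gamma$ of $\gamma$ and $\pi_1$ extends to a triple $(X_0,X_1,S)$ with $S$ uniform and

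$$
X_1=G(S)+w,\qquad \mathbb E|w|^2\le\delta^2d . \tag{3}
$$

Write $\bar X_t=(1-t)X_0+tG(S)$ and $\bar V=G(S)-X_0$. We use two events:

- $\mathcal H_t$: the evaluation of $u_\theta(\bar X_t,t)$ queries row $S$.
- $\mathcal E_t$: it does not query row $S$, and yet $|u_\theta(\bar X_t,t)-\bar V|\le(\sqrt d-3\sqrt r)/\sqrt{v_t}$.

The symbols $\mathbb P$ and $\mathbb E$ refer to a fixed table, and $\mathbb E_G$ averages over tables. An event is *rare* if there is a function $\beta(G)$ with $\mathbb E_G\beta\le C/r$ that bounds its probability for every $\theta$ and every seed coupling. Our functions $\beta$ are jointly measurable in $G$ and in any time parameters.

### 3.4 Summary of the Proof Strategy

Conditioning on the seed can increase the probability of a set of noise vectors by a factor of at most $M$. For a typical $s$, an event that identifies $s$ from the state has probability about $1/M$ under independent Gaussian endpoints. So this count does not prevent a coupling from revealing the seed at one time.

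A straight path, however, uses the same endpoints at all times. By hypercontractivity, identifying the seed at two separated times has probability at most $M^{-1-c}$, which no coupling can compensate for. The field therefore finds the correct row only on a short time interval. At other times, the row looks like fresh Gaussian noise. This proves the loss barrier.

For generation, we note that a correct sampler must query the row it outputs. Running its flow backward and then forward gives a procedure that finds this row. If the procedure also works on the training path, it gives a better velocity field. If it fails there, it distinguishes the training path from the sampling path, and the gradient of this test is a descent direction for the loss.

## 4 Theoretical Results

**Theorem 4.1 (Loss barrier under every coupling).** *Suppose Assumptions 3.1 and 3.2 hold. With probability at least $1-C/\sqrt r$ over $G$, the following holds for every $\delta\in[0,1]$, every $\pi_1$ with $W_2(\pi_1,\pi_G)\le\delta\sqrt d$, every coupling $\Gamma$ of $\gamma$ and $\pi_1$, and every $\theta$. With $\varepsilon=\sqrt{r/d}+(q/r)^{1/4}+\delta$,*

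$$
L_\Gamma(u_\theta)\ge\Big(\frac\pi2-C\varepsilon-C\delta\Lambda(u_\theta)\Big)d,\qquad
L_\Gamma(u^{\rm lin})\le\Big(\frac\pi2+C\varepsilon\Big)d,\qquad
L_\Gamma^\star\le C\varepsilon d .
$$

*When $\delta=0$, the term $\delta\Lambda(u_\theta)$ is omitted and no regularity is needed.*

A large loss does not by itself imply bad samples. The next theorem addresses generation.

**Theorem 4.2 (Stable near-minimizers miss the target).** *Suppose Assumptions 3.1 and 3.2 hold. Fix $1\le\Lambda\le c\sqrt{r/q}$ and put $K=e^\Lambda$. With probability at least $1-C/r$ over $G$, the following holds for every $\pi_1$ with $W_2(\pi_1,\pi_G)\le c\sqrt d/\Lambda$ and every coupling $\Gamma$ of $\gamma$ and $\pi_1$. Each $\Lambda$-regular field $u_\theta$ satisfies at least one of these statements:*

1. *$W_2(\widehat\pi^{u_\theta},\pi_1)\ge c\sqrt d$.*
2. *Some refinement $u'$ of cost $(dK)^C$ has $L_\Gamma(u')\le L_\Gamma(u_\theta)-cK^{-4}$.*

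Both obstructions disappear when the path may curve.

**Theorem 4.3 (A universal block schedule).** *Let $1\le r\le d/2$ and $0<\delta\le1/2$. There are diagonal matrices $A_t,B_t$, scalar on each half of the coordinates, with $A_0=B_1=I$ and $A_1=B_0=0$, and a parameter-free one-query algorithm with the following property. For every table with $\max_s|G(s)|\le2\sqrt d$, the algorithm computes a field $u^\circ$ such that:*

1. *$u^\circ$ is $C\log(d/\delta)$-regular, so $K_{\rm flow}(u^\circ)\le(d/\delta)^C$.*
2. *Its terminal law $\pi^\circ$ satisfies $W_2(\pi^\circ,\pi_G)\le\delta\sqrt d$.*
3. *For some coupling of $\gamma$ and $\pi^\circ$, the path $X_t^\circ=A_tX_0+B_tX_1$ gives $L^\circ(u^\circ)=0$, where $L^\circ(u)=\int_0^1\mathbb E|u(X^\circ_t,t)-\dot X^\circ_t|^2dt$. Every regular field satisfies $W_2^2(\widehat\pi^u,\pi^\circ)\le K_{\rm flow}(u)^2L^\circ(u)$.*

**Corollary 4.4 (Separation on one target).** *Take $r=\lfloor d^{0.9}\rfloor$, $\delta=d^{-3}$ and $P,Q\le2^{\sqrt d}$. With probability tending to one, the target $\pi^\circ$ has the following properties.*

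- *On the block schedule, a one-query field with $K_{\rm flow}\le d^C$ has zero loss and generates $\pi^\circ$ exactly.*
- *On the straight path, under every coupling, each field in the class with $K_{\rm flow}\le e^{d^2}$ has excess loss at least $(\pi/2-o(1))d$.*
- *On the straight path, under every coupling, each $O(\log d)$-regular field in the class has Wasserstein error at least $c\sqrt d$ if refinements of polynomial cost lower its loss by only $d^{-\omega(1)}$.*

This follows by substituting the parameters into the three theorems. Thus no coupling, sample size or optimization budget makes (1) informative for such a class.

**Corollary 4.5 (Efficient accurate flows must bend).** *Assume also that $q\le cr$. On the event of Theorem 4.1, let $u_\theta$ be $\Lambda$-regular with $W_2(\widehat\pi^{u_\theta},\pi_G)\le c\sqrt d/\Lambda$. Then its trajectories satisfy*

$$
\int_0^1\mathbb E|\dot Y_t-(Y_1-Y_0)|^2\,dt\ge\frac{d}{(1+\Lambda)^2}.
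$$

*Proof.* Call the left side $\Sigma$ and take $\Gamma=\operatorname{Law}(Y_0,Y_1)$. Since $\mathbb E|Y_t-X_t|^2\le\Sigma$, we have $L_\Gamma(u_\theta)\le(1+\Lambda)^2\Sigma$. The explicit form (5) of Theorem 4.1 gives $L_\Gamma(u_\theta)\ge d$ when $c$ is small. ∎

The left side is the straightness measure that reflow aims to send to zero (Liu et al., 2023).

**Remark 4.6 (The stability threshold).** Theorem 4.1 says that a straight path can have small loss only if $\log K_{\rm flow}\gtrsim1/\delta$. Lemma E.4 attains this order when $\delta\gtrsim\sqrt{r/d}$. The block schedule needs only $\log K_{\rm flow}=O(\log(d/\delta))$.

**Remark 4.7 (Scope).** The lower bounds concern black-box access, the isotropic Gaussian source, and fields whose only inputs are $(x,t)$. They are not lower bounds for explicit circuits. Theorem 4.2 compares a field with a richer class. Some such comparison is necessary, because a class containing only $u^\circ$ samples correctly under any loss.

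The lower bounds rest on three lemmas, proved in Appendix A.

**Lemma 4.8 (Couplings avoid small sets).** *Fix $m\le M$. For each set $\mathcal B$ of $m$ seeds, each $s\in\mathcal B$ and each $\theta$, let $R^{\mathcal B}_{\theta,s}\subseteq\mathbb R^d\times\mathbb R^d$ depend measurably on $G$, and only through the rows outside $\mathcal B$. Suppose that, for all tables, all $\mathcal B$ and all $\theta$,*

$$
\frac1m\sum_{s\in\mathcal B}\min\{1,M\gamma^{\otimes2}(R^{\mathcal B}_{\theta,s})\}\le p .
$$

*Given $(X_0,S)$, draw $\mathcal B$ uniformly among the $m$-sets containing $S$. There is a function $\beta(G)$ with $\mathbb E_G\beta\le p+\sqrt{P/m}$ such that, for every $\theta$ and every seed coupling,*

$$
\mathbb P\big((X_0,G(S))\in R^{\mathcal B}_{\theta,S}\big)\le\beta(G).
$$

**Lemma 4.9 (The seed cannot be found twice).** *If $|t-t'|\ge4\sqrt{q/r}$, then $\mathcal H_t\cap\mathcal H_{t'}$ is rare.*

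**Lemma 4.10 (An unread row cannot be predicted).** *Consider a fixed test with parameter $\theta\in\{0,1\}^P$, input $(x,g)$, and at most $Q'\ge1$ queries, where $\log_2(Q'r^2)\le r/4$. Suppose that for every table and every $\theta$ it accepts a set of $\gamma^{\otimes2}$-measure at most $e^{-2r}$. Then it is rare for the test to accept $(X_0,G(S))$ without querying row $S$. In particular, $\mathcal E_t$ is rare.*

*Proof sketch of Theorem 4.1.* Lemma 4.9 bounds the second moment of the amount of time during which row $S$ is queried. At the remaining times, Lemma 4.10 forces a squared error of about $d/v_t$. This integrates to $\pi d/2$. Appendices B–D contain full proofs of the three theorems.

## 5 Conclusion

For a distribution sampled by one query, no coupling lets straight-path flow matching fit the velocity with an efficient field, and stable near-minimizers generate the wrong law. A block-diagonal schedule removes both problems with the same source and the same model of computation. The choice of path can therefore achieve what no choice of coupling can.

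Two questions remain open. One is to prove a bound for all couplings with an explicit generator, under a standard hardness assumption. The other is to determine which matrix-valued schedules are universal with polynomial stability.

## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- S. Balakrishnan (2026). The fundamental limits of valid transport map estimation. arXiv:2606.30574.
- J. Benton, G. Deligiannidis, A. Doucet (2024). Error bounds for flow matching methods. *TMLR*.
- A. Bogdanov, E. Mossel (2011). On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*.
- L. Dinh, D. Krueger, Y. Bengio (2015). NICE: Non-linear independent components estimation. *ICLR Workshop*.
- V. Divol, J. Niles-Weed, A.-A. Pooladian (2022). Optimal transport map estimation in general function spaces. arXiv:2212.03722.
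- E. Dogariu, J. Bruna (2026). Barron optimal transport I: Generative modeling. arXiv:2610.10875.
- M. Gaur, P. Trivedi, S. Aeron, A. S. Bedi, G. K. Atia, V. Aggarwal (2026). Generative modeling with continuous flows: Sample complexity of flow matching. arXiv:2611.01559.
- D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová (2024). Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*.
- F. Koehler, V. Mehta, A. Risteski (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML*.
- Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le (2023). Flow matching for generative modeling. *ICLR*.
- X. Liu, C. Gong, Q. Liu (2023). Flow straight and fast: Learning to generate and transfer data with rectified flow. *ICLR*.
- A. Montanari, V. Vu (2025). Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
- R. Motwani, A. Naor, R. Panigrahy (2007). Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.*
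- E. Nelson (1973). The free Markoff field. *J. Funct. Anal.*
- H. K. Sahoo, M. Gaur, V. Aggarwal (2026). Fast statistical rates for flow matching without curvature assumptions. arXiv:2601.20250.
- L. Trevisan, M. Tulsiani, S. Vadhan (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
- D. Unruh (2007). Random oracles and auxiliary input. *CRYPTO*.

## Appendix A. Proofs of Lemmas 4.8–4.10

**Proof of Lemma 4.8.** Every seed coupling satisfies $\mathbb P(X_0\in A,\,S=s)\le\gamma(A)$. Given $S$, the set $\mathcal B$ is independent of $X_0$. The conditional law of $X_0$ given $(S,\mathcal B)$ is therefore at most $M\gamma$. Define

$$
\xi^{\mathcal B}_{\theta,s}=\min\Big\{1,\;M\gamma\{x:(x,G(s))\in R^{\mathcal B}_{\theta,s}\}\Big\}.
$$

The set $\mathcal B$ is uniform, and $S$ is uniform in $\mathcal B$. Hence the probability in the lemma is at most

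$$
\beta(G):=\mathbb E_{\mathcal B}\max_\theta\frac1m\sum_{s\in\mathcal B}\xi^{\mathcal B}_{\theta,s},
$$

which depends on neither $\theta$ nor the coupling.

Fix $\mathcal B$ and the rows outside it. For each $\theta$, the $m$ variables $\xi^{\mathcal B}_{\theta,s}$ are then independent and lie in $[0,1]$. By Jensen's inequality, their average has mean at most $p$. By Hoeffding's lemma, the centered average is sub-Gaussian with variance proxy $1/(4m)$. The expected maximum of $2^P$ such variables is at most $\sqrt{P\ln2/(2m)}\le\sqrt{P/m}$. ∎

**Proof of Lemma 4.9.** Take $m=\lceil M/(Qr)\rceil$. Then $m/r\ge2^{r-q}$ and $\sqrt{P/m}\le2^{-r/8}$.

For $s\in\mathcal B$, let $\mathcal A^t_s$ be the set of inputs $y$ for which $s$ is the first element of $\mathcal B$ queried in evaluating $u_\theta(y,t)$. These sets are disjoint as $s$ varies, and they depend only on the rows outside $\mathcal B$. Write $y_t=(1-t)x+tg$ and define

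$$
R^{\mathcal B}_{\theta,s}=\{(x,g):y_t\in\mathcal A_s^t,\ y_{t'}\in\mathcal A_s^{t'}\}.
$$

Under $\gamma^{\otimes2}$, the vectors $y_t/\sqrt{v_t}$ and $y_{t'}/\sqrt{v_{t'}}$ are standard Gaussian with correlation $\rho=\cos\varphi$. Here $\varphi\le\pi/2$ is the angle between $(1-t,t)$ and $(1-t',t')$. The polar angle of $(1-t,t)$ has derivative $1/v_t\ge1$, so $\varphi\ge|t-t'|$. Consequently,

$$
\frac2{1+\rho}=1+\tan^2(\varphi/2)\ge1+\frac{(t-t')^2}4\ge1+\frac{4q}r .
$$

By disjointness, for all but at most $2m/r$ seeds $s\in\mathcal B$, both $\{y_t\in\mathcal A_s^t\}$ and $\{y_{t'}\in\mathcal A_s^{t'}\}$ have probability at most $r/m\le2^{-(r-q)}$. For these seeds, Lemma E.1 gives

$$
M\gamma^{\otimes2}(R^{\mathcal B}_{\theta,s})\le2^{\,r-(r-q)(1+4q/r)}\le2^{-q}\le r^{-2}.
$$

Thus Lemma 4.8 applies with $p=3/r$.

The two actual evaluations are determined by $(X_0,S)$ and query at most $2Q$ rows. Each row other than $S$ lies in $\mathcal B$ with probability $(m-1)/(M-1)\le2/(Qr)$. So, except with probability $4/r$, neither evaluation queries $\mathcal B\setminus\{S\}$. In that case, $\mathcal H_t\cap\mathcal H_{t'}$ implies $(X_0,G(S))\in R^{\mathcal B}_{\theta,S}$. ∎

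**Proof of Lemma 4.10.** Take $m=\lceil M/(Q'r)\rceil\ge2^{3r/4}$. Let $R^{\mathcal B}_{\theta,s}$ be the acceptance set when all rows in $\mathcal B$ are replaced by zero. Lemma 4.8 applies with $p=Me^{-2r}\le1/r$. The actual run queries $\mathcal B\setminus\{S\}$ with probability at most $2/r$. If it queries no row in $\mathcal B$, it agrees with the run on the modified table. This proves the first claim.

For $\mathcal E_t$, use the test

$$
|u_\theta(y_t,t)-(g-x)|\le(\sqrt d-3\sqrt r)/\sqrt{v_t}.
$$

By (2), under $\gamma^{\otimes2}$ we have $g-x=u^{\rm lin}(y_t,t)+Z/\sqrt{v_t}$, where $Z\sim\gamma$ is independent of $y_t$. Conditioning on $y_t$ and applying Lemma E.2 bounds the acceptance probability by $e^{-2r}$. ∎

## Appendix B. Additional Details for Theorem 4.1

Integrate the bound of Lemma 4.9 over the pairs with $|t-t'|\ge4\sqrt{q/r}$, and integrate the bound for $\mathcal E_t$ over $t$. By Markov's inequality, both integrals are at most $r^{-1/2}$ with probability at least $1-C/\sqrt r$ over $G$. Fix such a table that also satisfies (9) of Lemma E.2. Now take any $\pi_1$, $\Gamma$ and $\theta$, and extend $\Gamma$ as in (3).

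**The lower bound.** By Cauchy–Schwarz,

$$
\Big(\int_0^1\mathbb P(\mathcal H_t)\,dt\Big)^2\le\iint\mathbb P(\mathcal H_t\cap\mathcal H_{t'})\,dt\,dt'\le8\sqrt{q/r}+r^{-1/2}\le9\sqrt{q/r}.
$$

Put $b_t=\sqrt{d/v_t}\le\sqrt{2d}$. Outside $\mathcal H_t\cup\mathcal E_t$, the error $|u_\theta(\bar X_t,t)-\bar V|$ exceeds $b_t(1-3\sqrt{r/d})$. Since $X_t-\bar X_t=tw$ and $V-\bar V=w$,

$$
\mathbb E|u_\theta(X_t,t)-V|\ge b_t\Big(1-3\sqrt{r/d}-\mathbb P(\mathcal H_t)-\mathbb P(\mathcal E_t)\Big)-\big(1+\operatorname{Lip}u_\theta(\cdot,t)\big)\delta\sqrt d . \tag{4}
$$

The last term is absent if $\delta=0$. Apply $z^2\ge2b_tz-b_t^2$ and integrate, using $\int_0^1 b_t^2\,dt=\pi d/2$. This gives

$$
\frac{L_\Gamma(u_\theta)}d\ge\frac\pi2\Big(1-6\sqrt{r/d}\Big)-16(q/r)^{1/4}-3\delta\big(1+\Lambda(u_\theta)\big). \tag{5}
$$

**The linear field.** By (3) and (9), $\mathbb E|X_1|^2\le(1+C\varepsilon)d$. The Gaussian maximal inequality gives

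$$
|\mathbb E\langle X_0,X_1\rangle|\le\mathbb E\max_s|\langle X_0,G(s)\rangle|+\delta d\le C\sqrt{rd}+\delta d .
$$

Expanding the square in (2) yields $L_\Gamma(u^{\rm lin})\le(\pi/2+C\varepsilon)d$.

**The Bayes loss.** Put $a=\sqrt{r/d}+\delta$. Since $\mathbb E|V|^2\le Cd$, we may assume $a<1/2$. Let $\hat s(y,t)$ minimize $|y-tG(s)|$. Use the field $(G(\hat s)-y)/(1-t)$ for $t\in[a,1-a]$, and zero at other times.

Let $U$ be the maximum of $\langle X_0,e\rangle$ over the unit vectors $e$ proportional to differences of rows. There are at most $M^2$ of them, so $\mathbb EU^2\le Cr$. Expanding $|X_t-tG(\hat s)|^2\le|X_t-tG(S)|^2$ gives

$$
|G(\hat s)-G(S)|\le2U/t+2|w| .
$$

On $[a,1-a]$, the velocity error equals $(G(\hat s)-X_1)/(1-t)$. Therefore

$$
L_\Gamma^\star\le Cad+C\int_a^{1-a}\frac{r/t^2+\delta^2d}{(1-t)^2}\,dt\le Cad+\frac{C(r+\delta^2d)}a\le Cad . \qquad∎
$$

## Appendix C. Additional Details for Theorem 4.2

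We first choose a small absolute constant $\kappa$. We then take $c$ small and $C_0$ large in terms of $\kappa$. Constants $C$ that multiply $\kappa$ or $\sqrt\kappa$ below do not depend on $\kappa$. Set

$$
\delta=c/\Lambda,\qquad \tau=\kappa/\Lambda,\qquad J=[1-2\tau,\,1-\tau],\qquad n_0=\lceil80K^3\rceil .
$$

Let $\Psi_\theta(x)$ be the result of $n_0$ Euler steps for $u_\theta$ on $[0,1]$, started at $x$.

**Step 1: a good table.** The following events are rare.

- $\mathcal H_t\cap\mathcal H_{t+\tau/2}$ for $t$ in the first half of $J$. Lemma 4.9 applies because $\tau/2\ge4\sqrt{q/r}$.
- $\mathcal E_t$ for $t\in J$.
- The event that $|\Psi_\theta(X_0)-G(S)|\le\sqrt d/10$ although the Euler run does not query $S$. Lemmas 4.10 and E.2 apply, since $\log_2(n_0Qr^2)\le q+7+5\Lambda\le r/4$.

With probability at least $1-C/r$, the time averages of the first two bounds $\beta$, and the third bound itself, are each at most $\kappa/2$, and (9) holds. Fix such a table.

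Let $u=u_\theta$ be $\Lambda$-regular, with flow maps $\Phi_t$, and assume $W_2(\widehat\pi^u,\pi_1)<c\sqrt d$. We must construct a better refinement.

**Step 2: the loss on $J$ is large.** We have $\mathbb P(\mathcal H_t)+\mathbb P(\mathcal H_{t+\tau/2})\le1+\mathbb P(\mathcal H_t\cap\mathcal H_{t+\tau/2})$. So the average of $\mathbb P(\mathcal H_t\cup\mathcal E_t)$ over $J$ is at most $1/2+\kappa$. Outside this union, $|u(\bar X_t,t)-\bar V|\ge0.9\sqrt d$.

As in (4), passing from $(\bar X_t,\bar V)$ to $(X_t,V)$ changes the mean error by at most $(1+\Lambda)\delta\sqrt d\le2c\sqrt d$. The mean error averaged over $J$ is thus at least $\sqrt d/3$. By Jensen's inequality,

$$
\int_J\mathbb E|u(X_t,t)-V|^2\,dt\ge\tau d/9 . \tag{6}
$$

**Step 3: a test that the sampler passes.** Set $F(x)=1$ if $|x|\le3\sqrt d$ and the Euler run from $x$ queries a row within $\sqrt d/10$ of $\Psi_\theta(x)$. In that case, call the row $D(x)\in\mathbb R^d$. Otherwise set $F(x)=0$. By Lemma E.3, the Euler error is at most $0.05\sqrt d$ when $|x|\le3\sqrt d$. Hence

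$$
F(x)=1\quad\Longrightarrow\quad|D(x)-\Phi_1(x)|\le0.15\sqrt d . \tag{7}
$$

Since $W_2(\widehat\pi^u,\pi_G)\le2c\sqrt d$, some seed coupling $(X_0,S')$ has $\mathbb E|\Phi_1(X_0)-G(S')|^2\le4c^2d$. With probability at least $1-\kappa/2$, both $|X_0|\le3\sqrt d$ and $|\Psi_\theta(X_0)-G(S')|\le\sqrt d/10$ then hold. The third bound of Step 1 applies to this seed coupling too. It follows that $\int F\,d\gamma\ge1-\kappa$.

Let $Z,Z'$ denote fresh independent standard Gaussian vectors. With $\eta=1/(100K)$, define

$$
\bar F(x)=\mathbb E\,F\big(\sqrt{1-\eta^2}\,x+\eta Z\big),\qquad f_t=\bar F\circ\Phi_t^{-1}.
$$

The total variation bound for shifted Gaussians shows that $\bar F$ is $1/\eta$-Lipschitz. So $f_t$ is $\ell$-Lipschitz with $\ell=100K^2$. The smoothing preserves $\gamma$, and therefore $\mathbb Ef_0(X_0)\ge1-\kappa$.

We now return to the training coupling $\Gamma$ and distinguish two cases.

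**Step 4: the training path passes the test.** Suppose $\mathbb Ef_t(X_t)\ge1-3\kappa$ for all $t\in J$. Set $u'=u$ outside $J$. For $t\in J$, compute $u'(y,t)$ as follows.

1. Run Euler's method in reverse time to obtain $\tilde x$ with $|\tilde x-\Phi_t^{-1}(y)|\le\kappa\eta$ whenever $|y|\le3\sqrt d$. By Lemma E.3, $(dK)^C$ steps suffice.
2. Draw $x'=\sqrt{1-\eta^2}\,\tilde x+\eta Z$.
3. If $F(x')=1$, return the projection of $(D(x')-y)/(1-t)$ onto the ball of radius $4\sqrt d$. Otherwise return zero.

Take $y=X_t$, and let $\mathcal S$ be the event

$$
|X_0|\le2\sqrt d,\qquad|w|\le\kappa\tau\sqrt d,\qquad|Z|\le2\sqrt d,\qquad F(x')=1 .
$$

The second condition fails with probability at most $c^2/\kappa^4\le\kappa$. The first two conditions imply $|X_t|\le2\sqrt d$ and $|V|\le4\sqrt d$. When they hold, the conditional probability of $F(x')=1$ is $\bar F(\tilde x)\ge f_t(X_t)-\kappa$. Hence $\mathbb P(\mathcal S^c)\le C\kappa$.

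On $\mathcal S$, we have $|x'|\le3\sqrt d$, so $|\tilde x|\le4\sqrt d$. Writing $x=\Phi_t^{-1}(X_t)$, we get $|x'-x|\le3\eta\sqrt d$. Using Lemma E.3 and $1-t\le2\tau$,

$$
|\Phi_1(x')-\Phi_1(x)|\le0.03\sqrt d,\qquad
|\Phi_1(x)-X_t|\le3(e^{2\kappa}-1)\sqrt d,\qquad
|X_t-G(S)|\le9\kappa\sqrt d .
$$

Together with (7), these give $|D(x')-G(S)|<\sqrt d$. By (9), $D(x')=G(S)$.

The vector $V=(X_1-X_t)/(1-t)$ lies in the projection ball on $\mathcal S$. So there $|u'(X_t,t)-V|\le|w|/\tau\le\kappa\sqrt d$. Off $\mathcal S$, the error is at most $6\sqrt d+|X_0|+|w|$. Cauchy–Schwarz and $\mathbb E|X_0|^4\le3d^2$ give

$$
\mathbb E|u'(X_t,t)-V|^2\le C(\sqrt\kappa+\delta^2)d\le d/18 .
$$

By (6), the loss decreases by at least $\tau d/18\ge cK^{-4}$.

**Step 5: the training path fails the test.** Suppose instead that $\mathbb Ef_{t_*}(X_{t_*})<1-3\kappa$ for some $t_*\in J$. Put $\zeta=\kappa/(3\Lambda\ell\sqrt d)$. For $t\le t_*$, define

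$$
h(y,t)=\mathbb E\,\nabla f_t(y+\zeta Z')=\zeta^{-1}\,\mathbb E\big[Z'f_t(y+\zeta Z')\big],
$$

and set $h=0$ at later times. Then $|h|\le\ell$.

The function $f$ is locally Lipschitz in $(y,t)$ and constant along the flow. Thus $\partial_tf+\langle u,\nabla f\rangle=0$ almost everywhere. By Fubini's theorem, the chain rule applies almost surely along the shifted segment $X_t+\zeta Z'$, for almost every $t$:

$$
\frac{d}{dt}f_t(X_t+\zeta Z')=\big\langle\nabla f_t(X_t+\zeta Z'),\,V-u(X_t+\zeta Z',t)\big\rangle .
$$

Integrate over $[0,t_*]$ and take expectations. Removing the shift from each endpoint value costs at most $\ell\zeta\sqrt d\le\kappa/3$. Removing it from the argument of $u$ costs at most $\ell\Lambda\zeta\sqrt d=\kappa/3$. Since $\mathbb Ef_t(X_t)$ drops by more than $2\kappa$,

$$
\int_0^1\mathbb E\big\langle h(X_t,t),\,u(X_t,t)-V\big\rangle\,dt\ge\kappa . \tag{8}
$$

It remains to compute this descent direction. For $t\le t_*$,

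$$
h(y,t)=\zeta^{-1}\,\mathbb E\Big[Z'\,F\big(\sqrt{1-\eta^2}\,\Phi_t^{-1}(y+\zeta Z')+\eta Z\big)\Big].
$$

Replace $\Phi_t^{-1}$ by $n$ Euler steps, average $n$ independent draws, and project onto the ball of radius $\ell$. Call the result $\hat h$, and set $\hat h=0$ after time $t_*$.

Before projection, the variance is at most $d/(\zeta^2n)$. Since $\bar F$ is $1/\eta$-Lipschitz, Lemma E.3 bounds the bias by $CK^3\sqrt d(\sqrt d+|y|)/(\zeta\eta n)$. Projection does not increase the distance to $h$. Also $\mathbb E|X_t|^2\le Cd$, and regularity gives $L_\Gamma(u)\le C\Lambda^2d$. So, by Cauchy–Schwarz, $n=(dK)^C$ ensures that (8) holds for $\hat h$ with $\kappa/2$ on the right.

Finally, let $u'=u-\alpha\hat h$ with $\alpha=\kappa/(2\ell^2)$. This refinement has cost $1+n(n+n_0)$, and

$$
L_\Gamma(u')\le L_\Gamma(u)-\alpha\kappa+\alpha^2\ell^2=L_\Gamma(u)-\frac{\kappa^2}{4\ell^2}\le L_\Gamma(u)-cK^{-4}. \qquad∎
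$$

## Appendix D. Additional Details for Theorem 4.3

Split $x=(a,b)$ and $G=(G_1,G_2)$ into halves. The first half holds the seed while the second moves. The second half then holds a copy of the seed while the first moves.

**The terminal map.** Set

$$
\lambda=\delta/10,\qquad\sigma=\delta^2/(1000d),\qquad\ell=20\sqrt d/(\sigma\lambda).
$$

For $z\in\mathbb R^{d/2}$, let $\operatorname{sgn}z$ be the signs of its first $r$ coordinates, and let $\omega(z)=\min\{1,\min_{i\le r}|z_i|/\sigma\}$.

Obtain $\widetilde G_2(s)$ from $G_2(s)$ by moving each coordinate $i\le r$ to a nearest point of $\lambda(\mathbb Z+s_i/4)$. Then $|\widetilde G_2(s)-G_2(s)|\le\lambda\sqrt d$, and $\sin(2\pi\widetilde G_2(s)_i/\lambda)=s_i$ for $i\le r$. With the sine applied coordinatewise, define

$$
F_2(a)=\omega(a)\,\widetilde G_2(\operatorname{sgn}a),\qquad
F_1(b)=\omega(z)\,G_1(\operatorname{sgn}z),\quad z=\sin(2\pi b/\lambda).
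$$

Each function uses one query. Each is $\ell$-Lipschitz, because $\omega$ is $1/\sigma$-Lipschitz and vanishes wherever a sign changes. The terminal map is $\Phi_1(a,b)=(a',b')$, where

$$
b'=\sigma b+F_2(a),\qquad a'=\sigma a+F_1(b').
$$

**Accuracy.** Let $x\sim\gamma$ and $S=\operatorname{sgn}a$, which is uniform. Suppose that $|a_i|\ge\sigma$ and $|\sigma b_i|\le\lambda/8$ for all $i\le r$. Then both cutoffs equal one and both functions read row $S$. Hence

$$
\Phi_1(x)=\big(G_1(S),\widetilde G_2(S)\big)+\sigma x .
$$

These conditions fail with probability at most $r\sigma+64r\sigma^2/\lambda^2\le\delta^2/400$. In all cases, $|\Phi_1(x)-\sigma x-G(S)|\le7\sqrt d$. Therefore

$$
W_2(\pi^\circ,\pi_G)\le(\lambda+\sigma+7\delta/20)\sqrt d\le\delta\sqrt d .
$$

**The field.** Hold $a$ fixed and run the following three autonomous equations in order, each for unit time:

$$
\dot b=\log(\sigma/\ell)\,b,\qquad\dot b=F_2(a)/\ell,\qquad\dot b=(\log\ell)\,b .
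$$

They send $b$ to $\sigma b/\ell$, then to $b'/\ell$, and then to $b'$. Next hold the second half fixed and run the same three equations on the first half, with $F_1$ in place of $F_2$.

Each of the six fields has Lipschitz constant $O(\log(d/\delta))$ and vanishes at the origin. Multiply the $j$th field by the symmetric tent function of integral one supported on $[(j-1)/6,\,j/6]$, and let $u^\circ$ be the sum. This field is $C\log(d/\delta)$-regular, uses at most one query, and has terminal map $\Phi_1$.

**The schedule.** At every time, the second half of the state is a linear combination of $b$ and $F_2(a)=b'-\sigma b$. Likewise, the first half is a linear combination of $a$ and $F_1(b')=a'-\sigma a$. The coefficients are scalars that depend only on $t$, $d$ and $\delta$. Thus the flow satisfies

$$
\Phi_t(x)=A_tx+B_t\Phi_1(x)
$$

for matrices of the stated form. Under the coupling $(X_0,\Phi_1(X_0))$, the path $X_t^\circ$ is a trajectory of $u^\circ$. Hence $L^\circ(u^\circ)=0$.

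For another regular field $u$, let $Y_t$ be its trajectory from $X_0$. Grönwall's inequality gives

$$
|Y_1-X_1|\le K_{\rm flow}(u)\int_0^1|u(X_t^\circ,t)-\dot X_t^\circ|\,dt .
$$

Squaring and taking expectations proves the last claim. ∎

## Appendix E. Supplementary Lemmas

**Lemma E.1 (Hypercontractivity; Nelson, 1973).** *Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $\rho I$, where $0\le\rho<1$. For all Borel sets $A,A'$,*

$$
\mathbb P(Y\in A,\ Y'\in A')\le\big(\gamma(A)\gamma(A')\big)^{1/(1+\rho)} .
$$

This is Nelson's $L^{1+\rho}\to L^{1+1/\rho}$ bound followed by Hölder's inequality.

**Lemma E.2 (Gaussian rows).** *For $Z\sim\gamma$ and every $z\in\mathbb R^d$, we have $\mathbb P(|Z-z|\le\sqrt d-3\sqrt r)\le e^{-2r}$. Under Assumption 3.1, with probability at least $1-e^{-cr}$,*

$$
|G(s)|\le\sqrt d+3\sqrt r\le1.1\sqrt d,\qquad|G(s)-G(s')|\ge\sqrt d\qquad\text{for all }s\ne s' . \tag{9}
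$$

*Proof.* Among balls of equal radius, the centered ball has the largest Gaussian measure (Anderson, 1955). Also $\sqrt d-1\le\mathbb E|Z|\le\sqrt d$. By Gaussian concentration, a deviation of $|Z|$ from its mean by $2\sqrt r$ in a given direction has probability at most $e^{-2r}$. This proves the first claim. For (9), take a union bound over the $2^r$ rows and the fewer than $4^r$ standard Gaussian vectors $(G(s)-G(s'))/\sqrt2$. ∎

**Lemma E.3 (Flows of regular fields).** *Let $u$ be $\Lambda$-regular and $K=e^\Lambda$. Consider its flow over a time interval of length $T\le1$, in either direction. The flow map is $K$-Lipschitz and moves $x$ by at most $(e^{\Lambda T}-1)(\sqrt d+|x|)$. Its explicit $n$-step Euler approximation has error at most $K^3(\sqrt d+|x|)/n$.*

*Proof.* The first two claims follow from Grönwall's inequality and $|u(y,t)|\le\Lambda(\sqrt d+|y|)$. Along the exact trajectory, the velocity is Lipschitz in time with constant $(\Lambda^2+K)K(\sqrt d+|x|)\le2K^2(\sqrt d+|x|)$. Each Euler step therefore has local error at most $K^2(\sqrt d+|x|)/n^2$. Later steps amplify it by at most $K$. Summing over the $n$ steps proves the bound. ∎

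**Lemma E.4 (The term $\delta\Lambda$ is needed).** *Suppose Assumption 3.1 holds, $0<a<1/4$, and $24\sqrt{r/d}/a\le\delta\le1$. With probability at least $1-e^{-cr}$, there are a target within $\delta\sqrt d$ of $\pi_G$ in $W_2$ and a one-query field $u$ such that, under the independent coupling,*

$$
\Lambda(u)\le\frac{C}{a\delta},\qquad L_\Gamma(u)\le C(a+e^{-cr})d .
$$

*Proof.* Fix vectors $e(s)\in\{\pm1\}^d$ with pairwise inner products at most $d/4$. A random choice works because $r\le d/1000$. Take $X_1=G(S)+\delta e(S)$.

Let $\hat s(y)$ maximize $\langle y,e(s)\rangle$, and let $\operatorname{gap}(y)$ be the difference between the two largest values. Let $\Pi$ be the projection onto the ball of radius $5\sqrt d$. For $t\in[a,1-a]$, set

$$
u(y,t)=\min\Big\{1,\frac{2\operatorname{gap}(y)}{a\delta d}\Big\}\;\Pi\Big(\frac{G(\hat s)+\delta e(\hat s)-y}{1-t}\Big),
$$

and set $u=0$ at other times. The gap is $2\sqrt d$-Lipschitz and vanishes where $\hat s$ changes. Hence $\operatorname{Lip}u(\cdot,t)\le C/(a\delta)$.

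With probability at least $1-e^{-cr}$, the table satisfies (9) and all $|\langle G(s),e(s')\rangle|$ are at most $3\sqrt{rd}$. With the same probability over $X_0$, we have $|X_0|\le2\sqrt d$ and all $|\langle X_0,e(s)\rangle|\le3\sqrt{rd}$. On these events, for $t\in[a,1-a]$, we get $\hat s(X_t)=S$ and

$$
\operatorname{gap}(X_t)\ge\tfrac34a\delta d-6\sqrt{rd}\ge a\delta d/2 .
$$

Thus $u(X_t,t)=V$. The remaining times and noise vectors contribute at most $C(a+e^{-cr})d$ to the loss. ∎
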